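# Overlapping Measurements in the Information Bottleneck Method for Multilevel Agent-based Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

To predict an agent-based system, an observer must choose which groups of agents to measure. Lamarche-Perrin, Banisch and Olbrich studied this choice for additive deterministic measurements, under a sufficiency and a uniformity assumption on given blocks of agents. They showed that splitting subsets of the blocks into disjoint parts never improves the Information Bottleneck trade-off, and they stated three conjectures extending this to overlapping parts. We prove these conjectures as the zero-error case of inequalities that hold for every collection of subsets of the union of the blocks and every joint law of state and target. The error terms measure the failure of nesting, uniformity and sufficiency. Uniformity can be replaced by a weaker mean-field condition, which is also necessary when the law has full support and single-agent measurements are injective. For the Voter Model on the complete graph with $N$ agents and a uniform start, we reduce the search over all collections to $N+1$ candidates when the total is predicted, and to $3N-1$ when one agent is predicted. In contrast, there are two-block systems whose optimal measurements need an unbounded number of groups.

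**Keywords:** Information Bottleneck, Agent-based Models, Additive Measurements, Majorisation, LYM Inequality, Voter Model.

## Table of Notations

| Symbol | Meaning |
|---|---|
| $\Omega=\{1,\dots,N\}$, $S$ | agent set, finite agent state space |
| $X$, $\Psi$ | current state, target to be predicted |
| $\mu_U$ | measurement of the agent subset $U$ |
| $A_1,\dots,A_k$; $A$ | disjoint blocks; their union |
| $Z_U$ | block-by-block measurement of $U$ |
| $\mathcal C$, $B$, $Y$ | a collection of subsets, its union, its outcome |
| $c,d,e$ | defects of nesting, uniformity and sufficiency |

## 1 Introduction

A system of interacting agents can be observed through individuals, through groups, or as a whole. Finer observations tend to predict better and to cost more. Lamarche-Perrin, Banisch and Olbrich [7] formalised this trade-off with the Information Bottleneck (IB) method [11]. In their Optimal Prediction Problem (OPP), an additive measurement, such as a count, is applied to each member of a collection of agent subsets. There are $2^{2^N}$ collections, so solving the problem depends on rules that discard most of them in advance.

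The main result of [7], Theorems 2–4 there, is such a rule. Suppose that the measurements of some disjoint blocks are sufficient for the target, and that the microscopic state is uniform given these measurements. Then measuring one subset in each block is at least as efficient as measuring the parts of a partition of each subset. Conjectures 1–3 of [7] assert the same for arbitrary covers. Its authors indicate an argument for predictive capacity and identify the comparison of complexities as the obstacle. Indeed, overlapping counts need not determine the count of their union, so data processing does not apply. Their solution of the Voter Model (VM) on the complete graph assumes these conjectures, of which we know no earlier proof.

Our main result, Theorem 1, compares an arbitrary collection of subsets of the union of the blocks with the aggregate of the agents it covers. It assumes only that the measurement is additive and deterministic. Each other hypothesis of [7] becomes an explicit error term, and the three conjectures follow when these terms vanish. In that case we also obtain domination in the majorisation and Blackwell [3] orders and, for interchangeable agents, the exact minimal extra cost of a non-trivial cover. Two converse results mark the limits of the rule: one concerns the law of the state, and the other concerns groups that cross blocks.

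Several earlier works are close to our arguments. Additive deterministic measurements are the strongly partition-determined functions of Madiman, Marcus and Tetali [9]. For independent agents, their Theorem 2.5 bounds the entropy of the total by a weighted sum of the separate entropies of a fractional cover. Here we need the joint entropy, and the agents are dependent. Our Lemma 3 is an inequality of LYM type. For binary counts in one block, the consequence (7) below also follows from the classical LYM inequality [8] or, for product laws, from its extension by Yehuda and Yehudayoff [12]. Our proof needs no order on the states. The passage from Sperner theory to majorisation and entropy appears in Madiman, Wang and Woo [10] and in Ai, Kuželka and Pelekis [1]. The second half of the proof of Theorem 3 extends the hypergeometric entropy comparison of [1, Lemma 4], using the same chain-rule identity.

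Section 2 sets up the problem. Section 3 states and proves the general results. Section 4 applies them to the VM, and Section 5 treats the prediction of a single agent. Section 6 concludes.

## 2 Optimal Prediction with Additive Measurements

This section recalls the framework of [7] and introduces the class of laws that will replace uniformity.

### 2.1 The Information Bottleneck Variational

Let $(X^t)$ be a Markov chain on $S^\Omega$. Fix a time $t$, a horizon $\tau$ and a finite-valued, possibly stochastic, post-measurement $\psi$. Write $X=X^t$ and $\Psi=\psi(X^{t+\tau})$, and let $P$ be their joint law. Section 3 uses nothing about the dynamics beyond $P$, which may be arbitrary. Entropies and expectations refer to $P$, and logarithms are in base 2. We use the standard properties of entropy and of the relative entropy $\mathrm{KL}$ [4].

A deterministic pre-measurement with outcome $Y$ has complexity $I(X;Y)=H(Y)$ and predictive capacity $I(Y;\Psi)$. For $\beta\ge0$, the OPP asks for a feasible pre-measurement minimising
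$$IB_\beta(Y)=H(Y)-\beta\,I(Y;\Psi).$$

### 2.2 Measurements, Blocks and Aggregates

**Definition 1 (Additive Deterministic Measurement).** *This is a family $(\mu_U)_{U\subset\Omega}$, where $\mu_U(x)$ is a function of $x_U=(x_a)_{a\in U}$, such that for disjoint $U,V$ any two of $\mu_U(x)$, $\mu_V(x)$, $\mu_{U\cup V}(x)$ determine the third.*

As in the proof of [7, Lemma 1], additivity is a property of all configurations $x$. The basic example is the count $\eta_U(x)=\sum_{a\in U}x_a$ on $S=\{0,1\}$. The feasible pre-measurements are the tuples $\mu_{\mathcal C}=(\mu_{C_1},\dots,\mu_{C_l})$.

Fix disjoint *blocks* $A_1,\dots,A_k$ with union $A$. The *aggregate* of $U\subset A$ is
$$z_U(x)=\big(\mu_{U\cap A_1}(x),\dots,\mu_{U\cap A_k}(x)\big),\qquad Z_U=z_U(X).$$

**Observation 1.** *For disjoint $U,V\subset A$, any two of $z_U,z_V,z_{U\cup V}$ determine the third. Moreover $z_U$ determines $\mu_U$, and the converse holds if $U$ lies in one block.*

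*Proof.* Apply Definition 1 within each block for the first claim, and across blocks for the second. The converse holds because $\mu_\emptyset$ is constant. □

### 2.3 Mean-field Laws

**Definition 2 (Mean-field Law).** *A strictly positive law $Q$ on $S^A$ is* mean-field *if, for each $a\in A$, the conditional law $Q(x_a\mid x_{A\setminus\{a\}})$ depends on $x_{A\setminus\{a\}}$ only through $z_{A\setminus\{a\}}(x)$.*

By Observation 1, every law of the form
$$Q(x)\ \propto\ g(z_A(x))\prod_{a\in A}q_a(x_a),\qquad g>0,\ q_a>0,$$
is mean-field. This includes the uniform law and independent agents with different biases. For $\mu=\eta$, it also includes Curie–Weiss laws with agent-dependent fields.

## 3 Theoretical Results regarding Overlapping Measurements

We first define the objects to be compared and the three error terms. The theorems and lemmas are then stated together, and their proofs follow.

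### 3.1 Definitions and Notations

Let $\mathcal C=(C_1,\dots,C_l)$ be any ordered collection of subsets of $A$. We write:

- $B=C_1\cup\dots\cup C_l$ for the covered agents;
- $D_j=C_j\setminus(C_1\cup\dots\cup C_{j-1})$ for the agents first covered by $C_j$;
- $Y=\mu_{\mathcal C}(X)$ for the outcome;
- $w(x)=(z_{D_1}(x),\dots,z_{D_l}(x))$ and $W=w(X)$.

The $D_j$ partition $B$, so $W$ determines $Z_B$.

We call $\mathcal C$ *nested* if each $C_j$ lies in one block, and *layered* if each $D_j$ lies in one block. Nested collections are layered, but not conversely. For instance, with blocks $\{1,2,3\}$ and $\{4,5\}$, the collection $(\{1,2\},\{2,3\},\{1,3,4\},\{2,4,5\})$ is layered.

Fix any mean-field law $Q$. For $U\subset A$, define the non-negative quantities
$$d_U=\mathbb E\log\frac{P(X_U\mid Z_U)}{Q(X_U\mid Z_U)},\qquad e_U=I(X_U;\Psi\mid Z_U).$$
The three *defects* are
$$c=\sum_{j=1}^l H\big(Z_{D_j}\mid\mu_{D_j}(X)\big),\qquad d=d_A,\qquad e=e_A.$$
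Only $c$ depends on the collection, and it vanishes for layered collections.

### 3.2 Assumptions and General Reasoning

The theorems and conjectures of [7] concern nested collections, under three assumptions.

- **(A1)** The measurement $\mu$ is additive and deterministic.
- **(A2)** $I(X;\Psi\mid Z_A)=0$. This implies $e=0$.
- **(A3)** Given $Z_A$, the state $X_A$ is uniform on the corresponding fibre of $z_A$. This says that $d=0$ for the uniform $Q$.

**Only (A1) is a standing assumption below.**

The outcome $Y$ need not determine $Z_B$. However, once the states of the previously covered agents are fixed, the reading of $C_j$ determines that of $D_j$. This triangular structure limits the weight of each fibre of $\mu_{\mathcal C}$, and so bounds $H(Y)$ from below.

### 3.3 Theorems

**Theorem 1.** *For every joint law $P$, every mean-field $Q$, every collection $\mathcal C$ of subsets of $A$ and every $\beta\ge0$,*
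$$H(Z_B)\ \le\ H(W)\ \le\ H(Y)+c+d, \tag{1}$$
$$I(Y;\Psi)\ \le\ I(Z_B;\Psi)+d+e, \tag{2}$$
$$IB_\beta(Z_B)\ \le\ IB_\beta(Y)+c+\max(1,\beta)\,d+\beta e. \tag{3}$$
*No coefficient of a defect can be lowered in the bound on $H(W)$ in (1), or in (2).*

**Corollary 1.** *If $d=e=0$ and $\mathcal C$ is layered, then*
$$H(Z_B)\le H(Y),\qquad I(Z_B;\Psi)\ge I(Y;\Psi),\qquad IB_\beta(Z_B)\le IB_\beta(Y)\quad\text{for all }\beta\ge0.$$
*In particular, Conjectures 1, 2 and 3 of [7] hold.*

In the notation of [7], $Z_B$ is the outcome of $\mu_{\mathcal B}$ and $Y$ that of $\mu_{\cup_i\mathcal B_i}$. For nested partitions, $Y$ determines $Z_B$, so the capacities are equal and we recover Theorems 2–4 of [7].

The next theorem does not depend on the IB objective, and it allows further measurements to be kept. One law *majorises* another if, for every $m$, the sum of its $m$ largest probabilities is at least the corresponding sum for the other, padding with zeros if needed.

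**Theorem 2.** *Let $d=e=0$, let $\mathcal C$ be layered, and let $G$ be any function of $(Z_B,X_{A\setminus B})$. Then $\Psi\to(Z_B,G)\to(Y,G)$ is a Markov chain, and the law of $(Z_B,G)$ majorises that of $(Y,G)$.*

Thus $(Z_B,G)$ is at least as useful in every decision problem about $\Psi$. It is also no more expensive for any Schur-concave cost, including all Rényi entropies.

Call the agents of $V\subset A_i$ *interchangeable* if every permutation $\sigma$ that moves only agents of $V$ preserves the law of $X_A$ and satisfies $\mu_{\sigma U}(\sigma x)=\mu_U(x)$ for all $U\subset A$. Here $(\sigma x)_{\sigma(a)}=x_a$.

**Theorem 3.** *Let $d=0$ and let $\mathcal C$ be layered. Suppose that the agents of $B\cap A_i$ are interchangeable, and that some member of $\mathcal C$ is a non-empty proper subset of $B\cap A_i$. Then, for $a\in B\cap A_i$,*
$$H(Y)\ \ge\ H(Z_B)+H\big(\mu_{\{a\}}(X)\mid Z_B\big).$$
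*Equality holds for the collection $(\{a\},B\cap A_1,\dots,B\cap A_k)$.*

**Theorem 4.** *Suppose that $X_A$ has full support and that each $\mu_{\{a\}}$ is injective on $S$. The following are equivalent.*

*(a) The law of $X_A$ is mean-field.*

*(b) $d=0$ for some mean-field $Q$.*

*(c) $IB_\beta(Z_B)\le IB_\beta(Y)$ for all $\beta\ge0$, all layered collections and all targets with $e=0$.*

*(d) The same inequality holds for all $\beta\ge0$, for the target $\Psi=Z_A$, and for the partition of each set $A\setminus\{a\}$ into singletons.*

The proofs rest on three lemmas.

**Lemma 1.** *Under a mean-field law $Q$, the states $X_U$ and $X_{A\setminus U}$ are independent given $Z_U$, for every $U\subset A$. Consequently,*
$$Q(x_B\mid w(x))=\prod_{j=1}^l Q\big(x_{D_j}\mid z_{D_j}(x)\big). \tag{4}$$

**Lemma 2.** *For every $U\subset A$, we have $d_U\le d$ and $d_U+e_U\le d+e$. If $d=0$, the conditional law of $X_U$ given $(Z_U,X_{A\setminus U})$ under $P$ is $Q(\,\cdot\mid Z_U)$. If $d=e=0$, this remains true when $\Psi$ is added to the conditioning.*

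**Lemma 3.** *For each $j$, let $r_j:S^{D_j}\to[0,\infty)$ have sum at most 1 on each fibre of $\mu_{D_j}$. Then, for every $y$,*
$$\sum_{x\in S^B:\ \mu_{\mathcal C}(x)=y}\ \prod_{j=1}^l r_j(x_{D_j})\ \le\ 1.$$

### 3.4 Proofs

*Proof of Lemma 1.* Take $u,u'\in S^U$ with $z_U(u)=z_U(u')$. Let $v\in S^{A\setminus U}$ and $a\in A\setminus U$, and write $v_{-a}$ for $v$ without its coordinate $a$. By Observation 1, the configurations $(u,v_{-a})$ and $(u',v_{-a})$ have the same aggregate. Hence $Q(v_a\mid u,v_{-a})=Q(v_a\mid u',v_{-a})$, that is,
$$\frac{Q(u,v)}{Q(u',v)}=\frac{Q(u,v_{-a})}{Q(u',v_{-a})}.$$
The left side is therefore unchanged when any one coordinate of $v$ changes, so it does not depend on $v$. This is the claimed conditional independence.

By the chain rule,
$$Q(x_B\mid w)=\prod_j Q(x_{D_j}\mid w,x_{D_1},\dots,x_{D_{j-1}}).$$
In factor $j$, the conditioning consists of $Z_{D_j}$ and of functions of $X_{A\setminus D_j}$. The first part, with $U=D_j$, gives (4). □

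*Proof of Lemma 2.* Define a second law for $(X_A,\Psi)$ by
$$R(x,s)=P\big(Z_A=z_A(x),\Psi=s\big)\,Q\big(x\mid z_A(x)\big).$$
Then $\mathrm{KL}(P_{X_A,\Psi}\,\|\,R)=d+e$. We can write $R(x,s)=Q(x)\,g(z_A(x),s)$ for a function $g$, so Lemma 1 gives
$$R(x,s)=Q(x_U\mid z_U)\cdot Q(z_U,x_{A\setminus U})\,g(z_A,s).$$
By Observation 1, the part after the dot depends only on $(z_U,x_{A\setminus U},s)$. Wherever the conditional laws are defined, it follows that
$$R(x_U\mid z_U,x_{A\setminus U},s)=R(x_U\mid z_U,s)=Q(x_U\mid z_U). \tag{5}$$
The chain rule and data processing now give
$$d_U+e_U=\mathbb E\log\frac{P(X_U\mid Z_U,\Psi)}{R(X_U\mid Z_U,\Psi)}\le\mathrm{KL}(P_{X_U,\Psi}\,\|\,R_{X_U,\Psi})\le d+e.$$
If $d=e=0$, then $P_{X_A,\Psi}=R$ and (5) holds for $P$. The two claims involving only $d$ follow by replacing $\Psi$ with a constant. □

*Proof of Lemma 3.* We use induction on $l$. For $l=0$ the sum equals 1.

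For $l\ge1$, fix the states on $B'=C_1\cup\dots\cup C_{l-1}$. This fixes the first $l-1$ readings, and also $\mu_{C_l\cap B'}(x)$. The set $C_l$ is the disjoint union of $C_l\cap B'$ and $D_l$. By additivity, all $x_{D_l}$ satisfying $\mu_{C_l}(x)=y_l$ therefore lie in one fibre of $\mu_{D_l}$. The sum of $r_l$ over them is at most 1. What remains is the sum for $(C_1,\dots,C_{l-1})$, which is at most 1 by induction. □

*Proof of Theorem 1.* **Complexity.** The first inequality in (1) holds because $W$ determines $Z_B$. For the second, set
$$r_j(x_{D_j})=P\big(z_{D_j}(x)\mid\mu_{D_j}(x)\big)\;Q\big(x_{D_j}\mid z_{D_j}(x)\big),$$
with $r_j=0$ when the value $\mu_{D_j}(x)$ has probability zero under $P$. Each fibre of $\mu_{D_j}$ is a union of fibres of $z_{D_j}$, so $r_j$ satisfies the hypothesis of Lemma 3.

Thus $\prod_j r_j$ is a sub-probability on each fibre of $\mu_{\mathcal C}$, and it is positive $P$-almost surely. Gibbs' inequality on each fibre, followed by (4), gives
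$$
\begin{aligned}
H(X_B\mid Y)&\le-\mathbb E\log\prod_j r_j(X_{D_j})\\
&=c-\mathbb E\log Q(X_B\mid W)\\
&=c+H(X_B\mid W)+\mathbb E\log\frac{P(X_B\mid W)}{Q(X_B\mid W)}.
\end{aligned}
$$
Since $X_B$ determines $W$ and $W$ determines $Z_B$, the last term equals
$$d_B-\mathbb E\log\frac{P(W\mid Z_B)}{Q(W\mid Z_B)}\le d_B.$$
Both $Y$ and $W$ are functions of $X_B$, so
$$H(W)-H(Y)=H(X_B\mid Y)-H(X_B\mid W)\le c+d_B. \tag{6}$$
Lemma 2 completes the proof of (1).

**Predictive capacity.** We have $I(Y;\Psi)\le I(X_B;\Psi)=I(Z_B;\Psi)+e_B$. Lemma 2 gives $e_B\le d+e$, which proves (2).

**Variational.** The two steps above give
$$IB_\beta(Z_B)-IB_\beta(Y)\le c+d_B+\beta e_B.$$
If $\beta\ge1$, then $d_B+\beta e_B\le\beta(d+e)$. If $\beta\le1$, then
$$d_B+\beta e_B=(1-\beta)d_B+\beta(d_B+e_B)\le d+\beta e.$$
This proves (3).

**Sharpness.** Let $\mu$ be the sum modulo 2, let $Q$ be uniform, and let $X_1,X_2$ be independent fair bits.

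- Take blocks $\{1\},\{2\}$ and $\mathcal C=(\{1,2\})$. Then $c=1$, $d=0$ and $H(W)-H(Y)=1$.
- Take one block $\{1,2\}$, $\Psi=X_1$ and $\mathcal C=(\{1\},\{2\})$. Then $d=0$, $e=1$ and $I(Y;\Psi)-I(Z_B;\Psi)=1$.
- Add an agent with $X_3=X_1$, and take one block $\{1,2,3\}$ and $\Psi=Z_A=X_2$. Then $c=e=0$ and $d=1$. The collection $(\{1\},\{2\})$ has $I(Y;\Psi)-I(Z_B;\Psi)=1$. The collection $(\{2,3\},\{1,3\})$ has $Y=(X_1\oplus X_2,0)$ and $W=(X_1\oplus X_2,X_1)$, so $H(W)-H(Y)=1$. □

*Proof of Corollary 1.* Put $c=d=e=0$ in Theorem 1. Under (A1)–(A3), with $Q$ uniform, this applies to every nested cover, at every time and horizon. □

*Proof of Theorem 2.* Let $K(y\mid z)=Q(Y=y\mid Z_B=z)$, for $z$ in the range of $z_B$. By Lemma 2, the conditional law of $Y$ given $(Z_B,G,\Psi)$ is $K(\,\cdot\mid Z_B)$. This proves the Markov property.

Since $w$ determines $z_B$, we have $Q(x\mid z_B(x))\le Q(x\mid w(x))$ for $x\in S^B$. Since $\mathcal C$ is layered, $z_{D_j}$ and $\mu_{D_j}$ have the same fibres. Equation (4) and Lemma 3 therefore give, for each $y$,
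$$\sum_z K(y\mid z)=\sum_{x:\ \mu_{\mathcal C}(x)=y}Q(x\mid z_B(x))\le1. \tag{7}$$

Let $E$ be a set of at most $m$ values of $(Y,G)$, and put $\lambda(z,g)=\sum_{y:(y,g)\in E}K(y\mid z)$. Then $0\le\lambda\le1$, and $\sum_{z,g}\lambda(z,g)\le m$ by (7). Hence
$$P\big((Y,G)\in E\big)=\sum_{z,g}\lambda(z,g)\,P(Z_B=z,G=g)$$
is at most the sum of the $m$ largest probabilities of $(Z_B,G)$. □

*Proof of Theorem 3.* Let $C$ be the given member, and move it to the front of $\mathcal C$. The sets of newly covered agents of the other members can only shrink, so the collection stays layered. Now $W$ determines both $Z_B$ and $\mu_C(X)$, and (1) gives
$$H(Y)\ge H(Z_B)+H\big(\mu_C(X)\mid Z_B\big).$$

Label $B\cap A_i$ as $\{1,\dots,n\}$, and put
$$\xi_m=\mu_{\{m\}}(X),\quad T_m=\mu_{\{1,\dots,m\}}(X),\quad f(m)=H(T_m\mid Z_B),\quad g(m)=H(\xi_1\mid T_m).$$
By interchangeability, it suffices to show that $f(m)\ge f(1)$ for $1\le m\le n-1$.

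By Lemma 2, given $T_m$, the variable $\xi_1$ is independent of the agents of $A\setminus\{1,\dots,m\}$. With Observation 1, this gives $g(m)=H(\xi_1\mid T_m,Z_B)$ and, for $m<n$,
$$g(m)=H(\xi_1\mid T_m,T_{m+1})\le g(m+1).$$

Given $Z_B$, the variables $T_m$ and $\mu_{\{m+1,\dots,n\}}(X)$ determine each other. By interchangeability, $f(m)=f(n-m)$ and $H(\xi_{m+1}\mid T_m,Z_B)=g(n-m)$.

Finally, the pairs $(T_m,\xi_{m+1})$ and $(T_{m+1},\xi_{m+1})$ determine each other. The chain rule yields
$$f(m+1)-f(m)=H(\xi_{m+1}\mid T_m,Z_B)-H(\xi_{m+1}\mid T_{m+1},Z_B)=g(n-m)-g(m+1).$$
This is non-negative when $m+1\le n-m$. So $f$ is non-decreasing up to $\lfloor n/2\rfloor$, and its symmetry gives the claim.

The collection in the equality statement has outcome $(\mu_{\{a\}}(X),Z_B)$, whose entropy is the stated bound. □

*Proof of Theorem 4.* For (a)⇒(b), take $Q$ to be the law of $X_A$. The implication (b)⇒(c) is Corollary 1, and (d) is a special case of (c).

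Assume (d), and fix $B=A\setminus\{a\}$. By injectivity, $Y$ and $X_B$ determine each other. Letting $\beta\to\infty$ gives $I(X_B;Z_A)\le I(Z_B;Z_A)$, so $I(X_B;Z_A\mid Z_B)=0$. By Observation 1 and injectivity, $(Z_A,Z_B)$ determines $X_a$. Hence $I(X_B;X_a\mid Z_B)=0$. This holds for every $a$, which together with full support is (a). □

### 3.5 Generalisation and Limits

The proof of (7) treats one outcome at a time, which allows the groups to be chosen adaptively.

**Observation 2.** *Let $d=e=0$. Consider a deterministic protocol that chooses each set, and when to stop, from the previous readings. Suppose that on every configuration it produces a layered collection with the same union $B$. Then Theorem 2 holds with $Y$ the sequence of readings.*

*Proof.* The variable $Y$ is a function of $X_B$. The configurations producing a sequence $y$ form a fibre of $\mu_{\mathcal C}$, where $\mathcal C$ is the collection used in that run. So (7) holds for each $y$, and the rest of the proof is unchanged. □

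With one block and $d=e=0$, Corollary 1 shows that a single set is optimal among collections of subsets of $A$. One might expect a bounded number of sets to suffice for two blocks. This is false.

**Theorem 5.** *For every $N=2n\ge4$ there is a system with two blocks of $n$ binary agents, satisfying (A1)–(A3) for $\eta$, with the following property for all sufficiently large $\beta$. In every optimal collection, each non-empty set meets both blocks, and the number $l$ of distinct non-empty sets satisfies $(2l+1)^l\ge N$.*

We use the Steinitz lemma [6]: for any norm on $\mathbb R^l$, a finite family of vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $l$. The counting step below is that of [5, Lemma 2].

*Proof.* Let $x^+$ and $x^-$ be the indicator vectors of $A_1$ and $A_2$, and let $\varepsilon=1/(N+2)$. Give each of $x^\pm$ probability $(1-\varepsilon)/2$, and spread the mass $\varepsilon$ uniformly over the other states. Let the state be constant in time, and let $\Psi$ indicate the event $X\notin\{x^+,x^-\}$. Each of $x^\pm$ is alone in its fibre of $z_A$, so (A2) and (A3) hold.

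For $\beta\ge1$, minimising $IB_\beta$ amounts to minimising
$$J(Y)=IB_\beta(Y)+(\beta-1)H(\Psi)=H(Y\mid\Psi)+(\beta-1)H(\Psi\mid Y).$$
Consider the collection of all pairs $\{a,b\}$ with $a\in A_1$ and $b\in A_2$. Its outcome is $(1,\dots,1)$ exactly at $x^\pm$. It therefore has $J\le\varepsilon N<1-\varepsilon$.

A collection that distinguishes $x^+$ from $x^-$ has $J\ge H(Y\mid\Psi)\ge1-\varepsilon$, so it is not optimal. A collection with $H(\Psi\mid Y)>0$ is not optimal for large $\beta$. One threshold on $\beta$ works for all of them, since collections induce only finitely many partitions of the state space.

Beyond this threshold, an optimal collection determines $\Psi$ and has $|C_j\cap A_1|=|C_j\cap A_2|$ for every $j$. Remove its empty and repeated sets. Let $v_a\in\{0,1\}^l$ record which sets contain agent $a$, and put $u_a=v_a$ on $A_1$ and $u_a=-v_a$ on $A_2$. Then $\sum_a u_a=0$.

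No non-empty proper subset $F\subset\Omega$ has $\sum_{a\in F}u_a=0$. Otherwise, flipping the agents of $F$ in $x^+$ would give a state with the same outcome and a different value of $\Psi$, and every state has positive probability.

Order the $u_a$ by the Steinitz lemma for the supremum norm. By the previous paragraph, the $N$ non-empty partial sums are distinct. They are integer points of $[-l,l]^l$, so $N\le(2l+1)^l$. □

## 4 Application to the Voter Model

We first bound the defects on an arbitrary interaction graph, and then specialise to the complete graph.

### 4.1 Model Presentation

Let $S=\{0,1\}$ and $\mu=\eta$, and let $X^0$ be uniform. At each step an ordered pair $(a,b)$ of distinct agents is drawn independently from a law $\rho$, and $b$ copies the state of $a$. The complete graph corresponds to uniform $\rho$.

We take blocks that partition $\Omega$, and a post-measurement that depends on the state only through the block counts. Let $\Gamma$ be the group of permutations preserving every block, and let $\bar\rho$ be the average of $\rho$ over $\Gamma$. Throughout, $Q$ is uniform.

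### 4.2 Impact of Heterogeneous Interactions

Exact symmetry is a known source of aggregation in the VM [2]. For slightly heterogeneous systems, aggregation is suggested in [7, Section 6.1] as a heuristic. Theorem 1 bounds its error.

**Theorem 6.** *In the setting of Subsection 4.1, $d+e\le(t+\tau)\,\mathrm{KL}(\rho\|\bar\rho)$. Hence every layered collection satisfies*
$$IB_\beta(Z_B)\le IB_\beta(Y)+\max(1,\beta)\,(t+\tau)\,\mathrm{KL}(\rho\|\bar\rho).$$

*Proof.* Let $\bar P$ be the law of $(X,\Psi)$ when pairs are drawn from $\bar\rho$. The initial law, the dynamics and the post-measurement are then $\Gamma$-invariant, so $\bar P(\sigma x,s)=\bar P(x,s)$ for $\sigma\in\Gamma$. The orbits of $\Gamma$ on $\{0,1\}^N$ are the fibres of $z_\Omega$. Hence $\bar P(x\mid z_\Omega,s)=Q(x\mid z_\Omega)$.

Since $\bar\rho\ge\rho/|\Gamma|$, the support of $P$ lies in that of $\bar P$. The chain rule gives
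$$d+e=\mathbb E\log\frac{P(X\mid Z_\Omega,\Psi)}{\bar P(X\mid Z_\Omega,\Psi)}\le\mathrm{KL}(P\|\bar P).$$
Both laws arise by applying the same channel to the sequence of $t+\tau$ drawn pairs. By data processing, $\mathrm{KL}(P\|\bar P)\le(t+\tau)\,\mathrm{KL}(\rho\|\bar\rho)$. Now apply (3). □

If $|\rho-\bar\rho|\le\varepsilon\bar\rho$ on every pair, the $\chi^2$ bound gives $\mathrm{KL}(\rho\|\bar\rho)\le\varepsilon^2/\ln2$. At fixed $t$, $\tau$ and $\beta$, the loss is thus at most quadratic in the heterogeneity.

### 4.3 Predicting the Total in the Complete Graph

Let $h$ denote the binary entropy function.

**Corollary 2.** *On the complete graph with $N\ge3$ and a uniform start, let $\psi=\eta_\Omega$. For all finite $t,\tau,\beta$, every collection with at least two distinct non-empty sets satisfies*
$$IB_\beta(Y)-IB_\beta(\eta_B(X))\ \ge\ \mathbb E\,h\!\left(\frac{\eta_B(X)}{|B|}\right)\ >\ 0.$$
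*Up to relabelling agents and deleting empty or repeated sets, every optimal measurement is therefore one of the $N+1$ counts $\eta_{\{1,\dots,m\}}$, $0\le m\le N$.*

*Proof.* Take the single block $\Omega$. Every collection is nested, all agents are interchangeable, and $d=e=0$ by Theorem 6. One of the two distinct non-empty sets is a proper subset of $B$. Theorem 3 and (2) then bound the difference from below by $H(X_a\mid\eta_B(X))$, for $a\in B$. By symmetry, $P(X_a=1\mid\eta_B(X))=\eta_B(X)/|B|$, which gives the formula.

As $N\ge3$, every state has two agreeing agents, and so stays unchanged with positive probability. Thus $X^t$ has full support. Since $|B|\ge2$, the expectation is positive. □

This makes the reduction in [7, Section 4.3] unconditional.

## 5 Multilevel Prediction of the Voter Model

When the target is the future state of agent 1, the natural blocks are $\{1\}$ and $\Omega\setminus\{1\}$. Collections such as $(\{1,2\},\{1,3\})$ are then neither nested nor layered, so the conjectures of [7] do not cover them. The sharp bound of Theorem 3 handles them.

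**Corollary 3.** *On the complete graph with a uniform start, let $\Psi=X_1^{t+\tau}$. For every collection with union $B$, one of $\eta_B$ and, if $1\in B$, $(\eta_{\{1\}},\eta_B)$ has no larger complexity and no smaller predictive capacity. Hence, for all $t,\tau,\beta$, an optimum over all collections is found among the following $3N-1$ candidates:*

- *$\eta_{\{2,\dots,m\}}$ for $1\le m\le N$, where $m=1$ gives the empty measurement;*
- *$\eta_{\{1,\dots,m\}}$ for $1\le m\le N$;*
- *$(\eta_{\{1\}},\eta_{\{1,\dots,m\}})$ for $2\le m\le N$.*

*Proof.* For the blocks $\{1\}$ and $\Omega\setminus\{1\}$, Theorem 6 gives $d=e=0$. If $1\notin B$, the collection is nested and Corollary 1 applies. If all its non-empty members equal $B$, it is equivalent to $\eta_B$.

In the remaining case, $1\in B$ and some member is a non-empty proper subset of $B$. Inequality (2), which does not require layering, gives
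$$I(Y;\Psi)\le I\big(X_1,\eta_B(X);\Psi\big).$$
For the complexity, use instead the single block $\Omega$. The law of $X$ is exchangeable, so $d=0$ for this block, and every collection is nested. Theorem 3 does not involve the target, and with $a=1$ it gives
$$H(Y)\ge H\big(X_1,\eta_B(X)\big).$$
Finally, permutations fixing agent 1 preserve the law of $(X,\Psi)$. So only $|B|$ and whether $1\in B$ matter. □

## 6 Conclusion and Perspectives

### 6.1 Summary

For additive deterministic measurements, the aggregation rule of [7] extends from nested partitions to all layered collections, which proves the three conjectures stated there. Its uniformity assumption can be weakened to a mean-field condition, which is necessary for laws of full support with injective single-agent measurements. When layering, the mean-field condition or sufficiency fails, Theorem 1 bounds the resulting loss.

### 6.2 Theoretical Perspectives

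Two questions remain open. First, Theorem 5 shows that two blocks can force at least $(1-o(1))\log N/\log\log N$ sets, and we do not know the true worst-case order. Second, the law in that theorem is built for the purpose. We do not know whether a bounded number of sets always suffices in the two-community VM with a uniform start.
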